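\documentclass[10pt, conference, a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bd}{\mathbf{d}}

\title{A Counting Proof of Equilibrium Existence for Selfish Computation Offloading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Mobile users that offload computation to an edge cloud compete both for bandwidth and for computing power. We consider the offloading game of Jo\v{s}ilo and D\'an, in which each access point and the non-elastic cloud are shared equally among their users. They showed that this game has a pure strategy Nash equilibrium, even though improvement paths can cycle. We give a short, self-contained proof of their theorem, which obtains an equilibrium directly from one sorted list and one count. The proof needs no induction on the players and no convergence argument. For $K$ users and $I$ access points it computes an equilibrium in $O(I+K\log(K+I))$ operations, compared with the original $O(K^2+KI)$. We also show that at most three suitably chosen best replies restore an equilibrium when a user arrives, and at most two when a user leaves.
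\end{abstract}

\section{Introduction}
A mobile device can save time and energy by sending a demanding task to a nearby cloud. How much it saves depends on the other devices. Its upload is slowed by those that use the same access point, and if the cloud has a fixed capacity, i.e., if it is non-elastic, its computation is slowed by all those that offload.

Jo\v{s}ilo and D\'an~\cite{JD16} modeled this situation as a strategic game in which bandwidth and computing power are shared equally. Their main result is that a pure strategy Nash equilibrium exists for a non-elastic cloud~\cite[Theorem~2]{JD16}. They also exhibit a cyclic improvement path, which rules out a potential function. Their proof therefore adds the users one by one, and shows that a carefully ordered sequence of best replies terminates after each addition. The theorem can also be reduced to a result of Milchtaich~\cite{M96}, whose proof again consists of an induction on the players and a termination argument.

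In this paper we show that an equilibrium of this game can be written down directly. Since all users rank the access points in the same way, the order in which the access points fill up can be fixed without looking at the users. The sets of users willing to be the first, the second, the third, \ldots\ to offload are then nested, and it only remains to count them.

We make three contributions. First, we prove the existence theorem of~\cite{JD16} for all parameters of that model, without any auxiliary result. Second, we obtain from the proof an algorithm that runs in nearly linear time. Third, we show that a constant number of suitably chosen best replies suffices after an arrival or a departure.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:existence} contains the complete existence proof and the algorithm, and Section~\ref{sec:dynamic} treats arrivals and departures. We compare with earlier proofs in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusion}.

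\section{System Model and Problem Formulation}
\label{sec:model}
We use the model of~\cite{JD16}, with a set $\cK=\{1,\ldots,K\}$ of mobile users (MUs) and a nonempty set $\cI=\{1,\ldots,I\}$ of access points (APs). The task of MU $k$ has input size $D_k>0$ and requires $L_k>0$ CPU cycles.

\subsection{Communication and Computation Model}
MU $k$ either computes locally, $d_k=0$, or offloads via an AP, $d_k\in\cI$. In a strategy profile $\bd=(d_k)_{k\in\cK}$, let $n_i(\bd)$ MUs use AP $i$, and let $n(\bd)=\sum_{i\in\cI}n_i(\bd)$. An MU on AP $i$ receives the share $B_i/n_i(\bd)$ of the bandwidth $B_i>0$, and the share $F^c/n(\bd)$ of the capability $F^c>0$ of the non-elastic cloud. We call $n_i(\bd)/B_i$ the \emph{load} of AP $i$.

\subsection{Cost Model}
Local computing costs MU $k$ a constant $C_k^0$. The cost of offloading is a weighted sum of time and energy, with weights $\gamma_k^T>\gamma_k^E\geq0$. For transmit power $P_k\geq0$, load $x$ and $n$ offloaders in total, it equals
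\begin{equation}\label{eq:f}
 f_k(x,n)=a_kx+b_kn,
\end{equation}
where $a_k=(\gamma_k^T+\gamma_k^EP_k)D_k>0$ and $b_k=\gamma_k^TL_k/F^c>0$. Hence
\begin{equation}\label{eq:cost}
 C_k(\bd)=
 \begin{cases}
  C_k^0, & \text{if } d_k=0,\\
  f_k\big(n_i(\bd)/B_i,\,n(\bd)\big), & \text{if } d_k=i\in\cI.
 \end{cases}
\end{equation}

\subsection{Computation Offloading Game}
The costs~\eqref{eq:cost} define the \emph{computation offloading game with non-elastic cloud}, which we denote by $\Gamma$.
\begin{definition}
A profile $\bd$ is a pure strategy Nash equilibrium (NE) if no MU can lower her cost by changing only her own strategy.
\end{definition}
A \emph{best improvement step} is a change of strategy by one MU that strictly lowers her cost and minimizes it given the strategies of the others.

\section{Equilibria in case of a Non-Elastic Cloud}
\label{sec:existence}
We now prove the main theorem of~\cite{JD16}. The only property of $f_k$ that we use is that it is nondecreasing in both arguments.

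\begin{theorem}\label{th:main}
Every instance of $\Gamma$ has a pure strategy Nash equilibrium.
\end{theorem}
\begin{proof}
List the numbers $m/B_i$, for $i\in\cI$ and $m=1,2,\ldots$, with repetitions, as $s_1\leq s_2\leq\cdots$, and let $i_t$ be the AP that contributes $s_t$. Let $W_0=\cK$ and
\begin{equation}\label{eq:W}
 W_t=\{k\in\cK \mid f_k(s_t,t)<C_k^0\},\qquad t\geq1.
\end{equation}
By monotonicity $W_0\supseteq W_1\supseteq\cdots$. Let $n\geq0$ be the least integer with $|W_{n+1}|\leq n$; note that $K$ is such an integer. Minimality gives $|W_n|\geq n$, so there is a set $O$ with
\begin{equation}\label{eq:O}
 W_{n+1}\subseteq O\subseteq W_n,\qquad |O|=n.
\end{equation}
Assign the MUs in $O$, in any order, to $i_1,\ldots,i_n$, and let the other MUs compute locally.

If AP $i$ receives $n_i$ MUs, then its terms among the first $n$ of the list are exactly $1/B_i,\ldots,n_i/B_i$. Thus every AP in use has load at most $s_n$, and one more MU would raise the load of any AP to at least $s_{n+1}$.

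An MU $k\in O$ therefore pays at most $f_k(s_n,n)$. This is less than $C_k^0$, since $k\in W_n$, and on another AP she would pay at least $f_k(s_{n+1},n)\geq f_k(s_n,n)$. An MU $k\notin O$ would pay at least $f_k(s_{n+1},n+1)$ if she offloaded, and this is at least $C_k^0$, since $k\notin W_{n+1}$. Hence the profile is a NE.
\end{proof}

The proof applies unchanged to the elastic cloud of~\cite{JD16}, for which $f_k(x,n)=a_kx+b_k$. The following example illustrates the construction.

\begin{example}
Let $B_1=3$ and $B_2=2$. The list starts with $\frac13,\frac12,\frac23$, contributed by APs $1,2,1$. Let MUs $1,\ldots,4$ have $(a_k,b_k,C_k^0)$ equal to $(6,1,8)$, $(12,1,9)$, $(6,3,10)$ and $(6,2,5)$. Then $W_1=\{1,2,3,4\}$, $W_2=\{1,2,3\}$ and $W_3=\{1\}$, so $n=2$. The choice $O=\{1,2\}$ gives the NE $(1,2,0,0)$.
\end{example}

The construction also improves on the $O(K^2+KI)$ bound of~\cite[Corollary~2]{JD16}. Throughout, an arithmetic operation or a comparison takes unit time.

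\begin{corollary}\label{cor:time}
A NE of $\Gamma$ can be found in $O(I+K\log(K+I))$ time. It can be reached from the profile in which no MU offloads by at most $K$ best improvement steps.
\end{corollary}
\begin{proof}
A heap that holds the next term of each AP yields $s_1,\ldots,s_{K+1}$ in $O(I+K\log(I+1))$ time. Each set $W_t$ then takes $O(K)$ time. Since $|W_{t+1}|-t$ is decreasing in $t$, binary search finds $n$, and with it $O$, in $O(K\log(K+1))$ time.

Now let the MUs in $O$ join $i_1,\ldots,i_n$ in turn. The least load available to the $t$-th of them is $s_t$, on AP $i_t$. She belongs to $W_n\subseteq W_t$, so her move is a best improvement step.
\end{proof}

Note that a coordinator does not need the parameters of the MUs. It is enough to announce $O(\log(K+1))$ pairs $(s_t,t)$, and to ask each MU whether she would prefer to offload on these terms.

\section{Equilibria in case of Arrivals and Departures}
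\label{sec:dynamic}
The proof in~\cite{JD16} also serves to restore a NE, with $O(K+I)$ updates after an arrival and with finitely many after a departure~\cite[Proposition~3 and Theorem~4]{JD16}. This section, which is not needed for Theorem~\ref{th:main}, shows that a constant number of updates is enough. We begin by restating the definition of a NE in terms of the \emph{entry load}
\[
 s(\bd)=\min_{i\in\cI}\frac{n_i(\bd)+1}{B_i}.
\]

\begin{lemma}\label{lem:NE}
A profile $\bd$ is a NE of $\Gamma$ if and only if
\begin{itemize}
 \item[(a)] no load exceeds $s(\bd)$,
 \item[(b)] $C_k(\bd)\leq C_k^0$ whenever $d_k\neq0$, and
 \item[(c)] $f_k(s(\bd),n(\bd)+1)\geq C_k^0$ whenever $d_k=0$.
\end{itemize}
\end{lemma}
\begin{proof}
A change of AP preserves $n(\bd)$, and $a_k>0$. Hence no MU gains by changing her AP exactly when $n_i(\bd)/B_i\leq(n_j(\bd)+1)/B_j$ for every AP $i$ in use and every $j\neq i$. This inequality is trivial if $j=i$ or if $i$ is unused, so the condition is (a). Conditions (b) and (c) say that no MU gains by stopping and by starting to offload, respectively.
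\end{proof}

\begin{proposition}\label{prop:arrival}
Let a new MU, who initially computes locally, join an arbitrary NE $\bd$ of $\Gamma$. Some sequence of at most three best improvement steps leads to a NE. It moves at most one of the other MUs and can be found in $O(K+I)$ time.
\end{proposition}
\begin{proof}
Call the new MU $u$. Let $n=n(\bd)$, and let $s=s(\bd)$ be attained at AP $i$. If $f_u(s,n+1)\geq C_u^0$, we already have a NE. Otherwise let $u$ join AP $i$. In the resulting profile $\bd'$ all loads are at most $s$ and the entry load is at least $s$, so (a) and (c) hold. If (b) holds too, we are done.

Otherwise pick an MU $k$ that violates (b), on AP $i$ if possible, and let $j$ be her AP. Then $k\neq u$, and
\begin{equation}\label{eq:k}
 f_k(s,n+1)\geq C_k(\bd')>C_k^0.
\end{equation}
By (a) her best reply is local computing, and we let her play it. There are two cases.

(i) Suppose that $j=i$ or $n_j(\bd)/B_j<s$. If $j\neq i$, let $u$ move to AP $j$. This is a best improvement step, because only AP $j$ offers her a load below $s$, and $f_u(s,n)<C_u^0$. All loads are now as in $\bd$, with $u$ in the place of $k$. Thus (a) holds, (b) holds because $u$ pays at most $f_u(s,n)$, and (c) holds by~\eqref{eq:k}.

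(ii) Suppose that $j\neq i$ and $n_j(\bd)/B_j=s$. Then $n$ MUs offload, no load exceeds $s$, and the entry load is $s$. Together with~\eqref{eq:k} this gives (a) and (c). The MUs on AP $i$ pay no more than in $\bd'$, where they satisfied (b) by the choice of $k$. The other offloaders pay no more than in $\bd$. Hence (b) holds.

Finding these steps takes a constant number of passes over the APs and the MUs.
\end{proof}

\begin{proposition}\label{prop:departure}
Let an MU leave an arbitrary NE $\bd$ of $\Gamma$. Some sequence of at most two best improvement steps leads the remaining MUs to a NE.
\end{proposition}
\begin{proof}
If the MU computed locally, no step is needed, so suppose that she used AP $j$. Let $r\leq s(\bd)$ be the largest load in $\bd$, attained at AP $h$, where we take $h=j$ if possible. If $h\neq j$, let one MU move from $h$ to $j$. This is a best improvement step, because only AP $j$ offers her a load below $r$, and she satisfied (b) in $\bd$.

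Now AP $h$ has one MU fewer than in $\bd$, and all other loads are as in $\bd$. The entry load is $r$, attained at $h$, and no offloader pays more than in $\bd$. Thus (a) and (b) hold. If some MU violates (c), then joining AP $h$ is a best improvement step for her, after which she satisfies (b). This step restores all loads of $\bd$. Conditions (a) and (c) then hold as they did in $\bd$, and the other offloaders still pay no more than in $\bd$, so we have a NE.
\end{proof}

\section{Related Work}
\label{sec:related}
The model and the statement of Theorem~\ref{th:main} are due to Jo\v{s}ilo and D\'an~\cite{JD16}; see also the journal version~\cite{JD19}. The proof in~\cite{JD16} is an induction on the MUs. Each step ranks the offloaders by their reluctance to offload, repeatedly exchanges offloaders for local MUs, and then rebalances the APs. The exchanges and the rebalancing each need a termination argument. The proof of Theorem~\ref{th:main} has none of these parts. Proposition~\ref{prop:arrival} does borrow from~\cite{JD16} the idea that a new MU displaces an offloader.

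The shortest earlier route that we know of goes through Milchtaich's theorem that singleton congestion games with nondecreasing player-specific costs have a pure NE~\cite{M96}. If $n_{-k}$ other MUs offload, then subtracting $b_k(n_{-k}+1)$ from the cost of MU $k$ does not affect her best replies. AP $i$ then costs $a_kn_i/B_i$, and local computing costs $C_k^0-b_k(K+1-n_0)$, which increases with the number $n_0$ of local MUs, so that theorem applies. This reduction is not ours. We recall it from the single time slot case in~\cite{JD20}, and refer to~\cite{M06} for the existence problem on general networks. The reduction is brief, but it leaves the construction of an equilibrium to~\cite{M96}, where players are again added one at a time and a chain of best replies is shown to end. Our proof replaces both the reduction and that argument. The reduction does reach further, since it allows rates that depend on both the MU and the AP. Our proof uses the fact that, in the model of~\cite{JD16}, all MUs rank the APs alike.

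Both ingredients of our proof have classical precedents. Choosing the entrants by a cutoff is standard in games with two actions. Berry~\cite{B92} does so for market entry. Closest to our argument is that of Chen~\cite[Theorem~1]{C15}, who sorts the MUs by their thresholds for a single AP with homogeneous access and an elastic cloud. Filling the APs in the order of the numbers $m/B_i$ is the greedy assignment of identical jobs to links of different speeds, which is known to give an equilibrium when all jobs must be assigned~\cite{F02}. It is also the Jefferson--D'Hondt apportionment rule~\cite{BY82}. What we add is the observation that the two can be combined for a non-elastic cloud. The position $t$ in the list controls the load of the APs and the number of cloud users at the same time, so the sets~\eqref{eq:W} are nested however differently the MUs weigh these two quantities.

\section{Conclusion}
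\label{sec:conclusion}
We have given a direct proof that the computation offloading game with equally shared APs and a non-elastic cloud has a pure strategy Nash equilibrium. One sorted list determines where the offloaders are placed, and one count determines who may offload. The construction runs in nearly linear time. In the same game, a constant number of suitably chosen best replies restores an equilibrium when a user arrives or leaves.

\end{document}
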